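# SYMMETRIC STATISTICS, WIENER FUNCTIONALS OF INFINITE VARIANCE, AND A CRITICAL EXPONENT

Claude

*Autonomous unpublished manuscript*

By a theorem of Dynkin and Mandelbaum, every square integrable Wiener functional is the limit in distribution of the symmetric statistics built from its chaos kernels. These statistics are also defined for functionals in $L^p$, $1<p<2$, and we ask whether they converge for every such functional. For nondegenerate observations, this is so if and only if the observations are tosses of a fair coin and $p>p_*=1.27846\ldots$, the root of $(p-1)e^p=1$. If the observations are supplied with random signs, it is so if and only if their distribution is carried by finitely many atoms and $p>p_*$. For functionals of finitely many Wiener integrals we give a necessary and sufficient condition, assuming only square integrable integrands: skewness must be absent in a precise sense, and $p$ must exceed an exponent given by a variational formula. The results hold for fixed and for Poisson sample size.

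*Key words and phrases.* Symmetric statistic, multiple Wiener integral, Hermite series, infinite variance, critical exponent.

## 1. Outline of results.

**1.1** Consider independent observations $X_1,X_2,\dots$ with a common distribution $\nu$ on a measurable space $\mathscr X$. We keep the notation of Dynkin and Mandelbaum [5]. Thus $\nu(\phi)=E\phi(X_1)$, and $\sigma_k^n(h)$ is the sum of $h(X_{s_1},\dots,X_{s_k})$ over $1\le s_1<\dots<s_k\le n$. A symmetric kernel is canonical if its integral in one variable vanishes. The multiple Wiener integrals $I_k$ satisfy $EI_k(h)^2=k!Eh^2$.

Let $L_0^2(\nu)$ be the space of real square integrable $\phi$ with $\nu(\phi)=0$. For a closed subspace $V$, let $L^p(V)$ consist of the functionals $F$ of $\{I_1(\phi),\phi\in V\}$ with $E|F|^p<\infty$. All moments are equivalent on a chaos of fixed order ([8], Theorem 5.10). Hence, if $p>1$, every $F\in L^p(V)$ has unique canonical square integrable kernels $h_k$ such that

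$$EFI_k(g)=Eh_kg\quad\text{for all canonical square integrable } g,$$

and $h_k$ depends continuously on $F$. Put

$$Y_n(F)=\sum_{k\ge0}n^{-k/2}\sigma_k^n(h_k),\qquad Z_\lambda(F)=\sum_{k\ge0}\lambda^{-k/2}\sigma_k^{N_\lambda}(h_k),\tag{1.1}$$

where $N_\lambda$ is Poisson with mean $\lambda$ and independent of the observations. Both sums have finitely many nonzero terms.

Theorems 1 and 2 of [5] state that $Y_n(F)$ and $Z_\lambda(F)$ converge in distribution to $F$ if $EF^2=\sum Eh_k^2/k!<\infty$. Neither the statistics nor the proposed limit need this hypothesis in order to be defined. We determine when it can be replaced by $E|F|^p<\infty$.

**1.2** For a statistic of a single order the second moment cannot be dispensed with. Giné and Zinn [7] proved that tightness of $n^{-k/2}\sigma_k^n(h)$ forces $h$ to be canonical and square integrable. In (1.1) every kernel meets these requirements, and only the summability over $k$ is in question.

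The theorem of [5] has been carried over to processes by Mandelbaum and Taqqu [10], to polynomial chaos by Caravenna, Sun and Zygouras [4], to multiple empirical integrals by Bai and Chen [1], and to generalized $U$-statistics with varying kernels by Barthel and Jentsch [2]. These works control the high orders by second moments. We know of no earlier version of the theorem for a class $L^p$ with $p<2$. One difficulty is that the chaos series of $F$ may diverge in $L^p$ (Pollard [11]). The statistics (1.1) have to act as a summation method for that series.

**1.3** We call $V$ *$p$-regular* if, for every $F\in L^p(V)$, both $Y_n(F)$ and $Z_\lambda(F)$ converge in distribution to $F$. We call it *$p$-singular* if $\{Y_n(F)\}$ is not tight for some $F\in L^p(V)$, and the same is true of $\{Z_n(F)\}$. A space with a $p$-singular subspace is $p$-singular.

Let $p_*=1.27846\ldots$ be the root of $(p-1)e^p=1$. We say that $\nu$ is a fair coin if it takes exactly the values $0,\frac12,1$.

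**THEOREM 1.** *Let $1<p<2$ and $L_0^2(\nu)\ne\{0\}$. The space $L_0^2(\nu)$ is $p$-regular if $\nu$ is a fair coin and $p>p_*$. In all other cases it is $p$-singular.*

Subsection 1.5 of [5] introduces a second family of statistics,

$$\sum\beta_{s_1}\cdots\beta_{s_k}h(X_{s_1},\dots,X_{s_k}),$$

where the $\beta_s$ are fair signs, independent of each other and of everything else. In our terms, the observations are now the pairs $(X_s,\beta_s)$, and the space is $V_\pm=\{\beta\phi(x):\phi\in L^2(\nu)\}$.

**THEOREM 2.** *Let $1<p<2$. The space $V_\pm$ is $p$-regular if $L^2(\nu)$ is finite-dimensional and $p>p_*$. In all other cases it is $p$-singular.*

Both theorems rest on a criterion for finite-dimensional spaces. We call such a space $V$ *balanced* if, for some constant $C$,

$$|\nu(\arctan\phi)|\le C\,\nu(\phi^2\wedge\phi^4)\qquad\text{for all }\phi\in V,\tag{1.2}$$

and we put

$$p(V)=1+\sup_{\phi,\psi\in V,\ \phi\neq0}\frac{\nu\big(\log[(1+\phi)^2+\psi^2]\big)-\nu(\psi^2)}{\nu(\phi^2)}.\tag{1.3}$$

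**THEOREM 3.** *Let $V\neq\{0\}$ be a finite-dimensional subspace of $L_0^2(\nu)$.*

(a) *If $V$ is balanced, then $1<p(V)<2$. The space is $p$-regular for $p>p(V)$ and $p$-singular for $1<p\le p(V)$.*

(b) *If $V$ is not balanced, it is $p$-singular for every $1<p<2$.*

Convergence is deduced from the following substitute for the isometry used in [5]. It is proved in subsection 2.5.

**LEMMA 1.** *Let $V$ be finite-dimensional and balanced, $p>p(V)$ and $\delta>0$. There are events $\Omega_n$ with $P(\Omega_n)\ge1-\delta$ and a constant $C$ such that, for all large $n$,*

$$E[\,|Y_n(F)|;\Omega_n]\le C\|F\|_p\qquad\text{for all }F\in L^p(V).$$

*The same holds for $Z_\lambda$.*

We prove Theorem 3 in subsections 2.2–2.7, and Theorems 1 and 2 in subsections 2.8 and 2.9.

**1.4** Condition (1.2) is a condition on skewness. The following statements are checked in subsection 0.1 of the Appendix.

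1.4.A If $V$ contains $\phi$ with $\nu(|\phi|^3)<\infty$ and $\nu(\phi^3)\ne0$, then $V$ is not balanced. If $V\subset L^4(\nu)$ and $\nu(\phi^3)=0$ on $V$, then $V$ is balanced.

1.4.B If $\nu(|\phi|>t)$ varies regularly with index $-\alpha$, $2<\alpha<3$, then the line spanned by $\phi\in L^2_0(\nu)$ is balanced, however asymmetric $\phi$ may be.

Thus a bounded skewed function admits no extension of the theorem to any $p<2$, while a skewed function with a sufficiently heavy regular tail does admit one.

**1.5** As an application, let $\beta_1,\beta_2,\dots$ be fair signs, let $v>0$, and put

$$M_n=\sum_{\pi}\ \prod_{\{j,k\}\in\pi}\frac{v\beta_j\beta_k}{n}.$$

Here $\pi$ runs over all collections of disjoint pairs in $\{1,\dots,n\}$, including the empty one. Then $M_n=Y_n(F)$ for

$$F=(1+v)^{-1/2}\exp\frac{vG^2}{2(1+v)},$$

with $G$ standard normal. We have $F\in L^p$ if and only if $(p-1)v<1$, so [5] covers $v<1$. Theorem 1 and subsection 0.4 of the Appendix give:

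1.5.A The variables $M_n$ converge in distribution to $F$ if $v<1/(p_*-1)=3.591\ldots$. For all other $v$, $|M_n|\to\infty$ in probability along even $n$.

**1.6** Exponential functionals are the basic tool of [5]; we use them with complex arguments. Elementary symmetric polynomials of signs serve in place of Hermite polynomials in Beckner's proof [3] of the sharp Hausdorff–Young inequality. Condition (1.2) is analogous to Thomée's criterion [13] for stability of difference schemes, in which dissipation must dominate dispersion.

The concentration bound in 2.5 follows Esseen [6]. The counting argument in 2.7 is the classical one for fourth moments of exponential sums. Random translates, used in 2.9, are due to Stein [12]. The computation in 0.3 is related to the failure of $L^p$-contractivity for operators of higher order [9].

We do not classify infinite-dimensional spaces other than $L^2_0(\nu)$ and $V_\pm$.

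## 2. Proofs.

**2.1** We treat both sampling schemes at once. The symbol $T_n$ stands either for $Y_n$, with $N=n$, or for $Z_n$, with $N=N_n$ and real $n\ge1$. We extend $T_n$ linearly to complex functionals. For $\chi=\phi+i\psi$, the exponential $\varepsilon(\chi)=\exp(I_1(\chi)-\frac12\nu(\chi^2))$ has kernels $\chi(x_1)\cdots\chi(x_k)$. Therefore

$$T_n(\varepsilon(\sqrt n\chi))=\prod_{k\le N}(1+\chi(X_k)),\qquad \|\varepsilon(\sqrt n\chi)\|_p=\exp\frac n2\big[(p-1)\nu(\phi^2)+\nu(\psi^2)\big].\tag{2.1}$$

Suppose that $\{T_n(F),\ n=1,2,\dots\}$ is tight for every real $F\in L^p(V)$. The sets $\{F:\sup_nP(|T_n(F)|>m)\le\frac1{16}\}$, $m=1,2,\dots$, are closed and cover $L^p(V)$. By Baire's theorem one of them contains a ball. Taking differences, and then real and imaginary parts, we get $C_0$ such that

$$P\big(|T_n(F)|>C_0\|F\|_p\big)\le\tfrac14\quad\text{for all integers } n\ge1 \text{ and complex } F\in L^p(V).\tag{2.2}$$

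To prove singularity it is therefore enough to contradict (2.2).

In subsections 2.2–2.7, $V$ has an orthonormal basis $\phi_1,\dots,\phi_d$. Put $\xi_k=(\phi_j(X_k))_{j\le d}$, $\xi=\xi_1$, $S=\sum_{k\le N}\xi_k$ and $G=(I_1(\phi_j))_{j\le d}$. Points of $\mathbb C^d$ are written $z=x+iy$, and the dot product is bilinear. Put

$$U(z)=E\log|1+z\cdot\xi|,\qquad q_r(z)=\tfrac12\big[(r-1)|x|^2+|y|^2\big].$$

Then $p(V)=1+\sup_{x\ne0}(2U(z)-|y|^2)/|x|^2$. In both sampling schemes there is $c_0>0$ such that

$$|Ee^{iy\cdot S}|\le e^{-n|y|^2/4}\qquad\text{for }|y|\le c_0.\tag{2.3}$$

Positive constants $c,C$ may change from line to line. They do not depend on $n$, $z$, $F$, or the parameter $\tau$ of the next subsection.

**2.2** Put

$$\omega(t)=\tfrac12\big[t^2-\log(1+t^2)\big],\qquad D(y)=E\omega(y\cdot\xi),\qquad D(z)=D(x)+D(y).$$

The function $\omega$ is even, convex and comparable with $t^2\wedge t^4$. So (1.2) means that $|E\arctan(y\cdot\xi)|\le CD(y)$. Note that $U(iy)=\frac12|y|^2-D(y)$.

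Since $\omega'(t)=t^3/(1+t^2)$, we have $s^2\omega(t)\le\omega(st)\le s^4\omega(t)$ for $s\ge1$. Moreover, $\omega(t)$ is a convex function of $t^2$. Jensen's inequality and dominated convergence now give:

2.2.A $\quad s^2D(y)\le D(sy)\le s^4D(y)$ for $s\ge1$.

2.2.B $\quad\omega(|y|)\le D(y)\le\frac12|y|^2$, and $D(y)=o(|y|^2)$ as $y\to0$.

For $\tau>0$ the set $B_\tau=\{y\in\mathbb R^d:D(y)\le\tau\}$ is the unit ball of a norm $\|\cdot\|_\tau$. Let $\rho_\tau(w)=\max_{y\in B_\tau}y\cdot w$. Then:

2.2.C $\quad E\omega(\rho_\tau(\xi))\le d^5\tau$.

Indeed, choose $v_1,\dots,v_d\in B_\tau$ with the largest determinant. By Cramer's rule, every point of $B_\tau$ has coordinates in $[-1,1]$ in this basis. Hence $\rho_\tau(\xi)\le d\max_j|v_j\cdot\xi|$ and $\omega(\rho_\tau(\xi))\le d^4\sum_j\omega(v_j\cdot\xi)$.

**2.3** For $M\ge1$ and $u\in\mathbb C$ put

$$g_M(u)=\max(\log|1+u|,-M)-\operatorname{Re}u,\qquad U_M(z)=Eg_M(z\cdot\xi).$$

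For $|u|\le\frac12$ we have $g_M(u)=\operatorname{Re}[\log(1+u)-u]$. On the disc $|u|\le R$, the function $g_M$ has Lipschitz constant at most $C_M(R\wedge1)$. Since $E\xi=0$, the continuous functions $U_M$ decrease to $U$, and

$$U_M(z)\le\log(1+|z|).\tag{2.4}$$

**LEMMA 2.** *Let $V$ be balanced.*

(a) *For all $z$ and $M\geq 1$, $\ U_M(z)\le\frac12(|y|^2-|x|^2)-\frac12D(y)+CD(x)$.*

(b) *We have $1<p(V)<2$, and $U(z)=q_{p(V)}(z)$ for some $z$ with $x\ne0$.*

(c) *If $r>p(V)$, there are $M$ and $c>0$ such that $U_M(z)\le q_r(z)-cD(z)$ for all $z$.*

To prove (a), we may take $M=1$ and $z\neq0$. Let $\ell(u)=g_1(u)+\frac12\operatorname{Re}u^2$. Then

$$E\ell(z\cdot\xi)=U_1(z)+\tfrac12(|x|^2-|y|^2),\qquad E\ell(iy\cdot\xi)=-D(y).$$

Put $\tau=D(z)$, $\rho=\rho_\tau(\xi)$, $\vartheta=\|x\|_\tau\le1$, $a=x\cdot\xi$ and $b=y\cdot\xi$. We have $|a|\le\vartheta\rho$ and $|b|\le\rho$. Use the power series of $\ell$ when $\rho\le\frac14$, and the Lipschitz bound otherwise. This gives

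$$\big|\ell(a+ib)-\ell(ib)-(\tfrac13a^3-ab^2)1_{\rho\le1/4}\big|\le C\vartheta\,\omega(\rho).\tag{2.5}$$

For $v\in B_\tau$ and $t=v\cdot\xi$ we have likewise

$$\big|\arctan t-t+\tfrac13t^31_{\rho\le1/4}\big|\le C\omega(\rho).$$

By (1.2) and 2.2.C, the cubic form $E[(v\cdot\xi)^3;\rho\le\frac14]$ is therefore bounded by $C\tau$ on $B_\tau$. By polarization, so is the corresponding trilinear form. Taking expectations in (2.5), we get

$$E\ell(z\cdot\xi)\le-D(y)+C\vartheta\tau.$$

By 2.2.A, $\vartheta^4\le D(x)/\tau$. Young's inequality gives $C\vartheta\tau\le\frac12\tau+C'D(x)$, and (a) follows.

By (a) and 2.2.B, for all $z$ in a neighbourhood of the origin and all $M$,

$$U_M(z)\le\tfrac12|y|^2-\tfrac12D(z).\tag{2.6}$$

We turn to (b). The function $a\mapsto\int_0^1\log|1+sa|\,ds$ is bounded below on $\mathbb R$ and tends to $+\infty$ with $|a|$. By Fatou's lemma, for real $x\neq0$ the mean of $U(tx)$ over $0\le t\le T$ tends to $+\infty$ with $T$. Hence $p(V)>1$.

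Take $1<r<p(V)$. The set $\{z\ne0:U(z)\ge q_r(z)\}$ is nonempty. It is compact by (2.4), (2.6) and the upper semicontinuity of $U$. It contains no point with $x=0$, because $U(iy)<\frac12|y|^2$ for $y\ne0$. Thus the supremum defining $p(V)$ is attained. At a maximizing point, Jensen's inequality gives $2U(z)\le\log(1+|z|^2)<|z|^2$, so $p(V)<2$.

The inequality in (c), with a small $c$ and any $M$, holds near the origin by (2.6). It holds for large $|z|$ by (2.4) and 2.2.B. On the remaining compact annulus we have $U<q_r$. The open sets $\{U_M<q_r\}$ increase with $M$ and cover the annulus, so one of them contains it. Decreasing $c$ completes the proof.

**2.4** Next we bound the random polynomial $Q(z)=\prod_{k\le N}(1+z\cdot\xi_k)$ on the whole of $\mathbb C^d$.

**LEMMA 3.** *Given $M\ge1$ and $\eta,\delta>0$, there is $C$ such that, for each $n$, with probability at least $1-\delta$,*

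$$\log|Q(z)|\le x\cdot S+nU_M(z)+\eta nD(z)+C\qquad\text{for all }z\in\mathbb C^d.\tag{2.7}$$

We use the following maximal inequality ([14], Example 19.7 and Corollary 19.35). Suppose that functions $f_z$ are indexed by the unit ball of a norm on $\mathbb R^{2d}$, with $f_0=0$ and $|f_z-f_{z'}|\le H\|z-z'\|$. Then

$$E\sup_z\Big|\sum_{k\le m}\big(f_z(\xi_k)-Ef_z(\xi)\big)\Big|\le C_d\sqrt{mEH(\xi)^2}.$$

The constant does not depend on the norm, since every such ball is covered by $(3/t)^{2d}$ balls of radius $t\le1$.

Apply this to $f_z(\xi)=g_M(z\cdot\xi)$ on $B_\tau+iB_\tau$. We can take $H=C\rho_\tau(\rho_\tau\wedge1)$, and $EH^2\le C\tau$ by 2.2.C. Put

$$\Delta(z)=\sum_{k\le N}g_M(z\cdot\xi_k)-nU_M(z).$$

We get

$$E\sup_{D(z)\le\tau}|\Delta(z)|\le C\sqrt{n\tau}.$$

In the Poisson case we condition on $N$, and bound the additional term $(N-n)U_M(z)$ using $E|N-n|\le\sqrt n$ and $|U_M(z)|\le EH\le C\sqrt\tau$.

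It follows that

$$R=\sum_{j\ge0}2^{-3j/4}\sup_{nD(z)\le2^j}|\Delta(z)|$$

has expectation bounded in $n$. For all $z$ we have $|\Delta(z)|\le R(1+2nD(z))^{3/4}$. Outside an event of probability $\delta$ we have $R\le C/\delta$, and then $|\Delta(z)|\le\eta nD(z)+C'$. Since $\log|Q(z)|-x\cdot S\le\sum g_M(z\cdot\xi_k)$, this proves (2.7).

**2.5** Now we prove Lemma 1. Let $\gamma$ be the standard normal density on $\mathbb R^d$. For $F=f(G)$,

$$T_n(F)=\int f(w)K(w)\,dw,\qquad K=Q(-\nabla/\sqrt n)\,\gamma.$$

Indeed, both sides are continuous in $f\in L^p(\gamma)$. By (2.1) they agree on exponentials, which span a dense subspace. Fourier inversion gives, for every $x\in\mathbb R^d$,

$$K(w)=(2\pi)^{-d}n^{d/2}\int Q(z)\,e^{nz\cdot z/2-\sqrt n\,z\cdot w}\,dy.$$

Choose $p(V)<r<r_1<r_2<p$. Take $M$ and $c$ from Lemma 2(c), and let $\eta=\min(\frac14,\frac c2)$. Put $s=S/\sqrt n$, so that $E|s|^2=d$. Let $\Omega_n$ be the event on which (2.7) holds and $|s|\le C$, the constants being chosen so that $P(\Omega_n)\ge1-\delta$. On this event

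$$|K(w)|\le Cn^{d/2}e^{-\sqrt n\,x\cdot(w-s)}\int\exp\Big\{n\big[U_M(z)+\eta D(z)+\tfrac12(|x|^2-|y|^2)\big]\Big\}\,dy.\tag{2.8}$$

Let $B=\sqrt nB_{1/n}$, with volume $|B|$, and let $b(w)=\max_{t\in B}t\cdot w$. By 2.2.A, $nD(y)\ge\|y\|_{1/n}^2-1$. Hence, for each $c'>0$,

$$n^{d/2}\int e^{-c'nD(y)}dy\le C|B|.$$

We use (2.8) in two ways. By Lemma 2(a), the bracket is at most $CD(x)-\frac14D(y)$. The best choice of $x\in B_{1/n}$ gives

$$|K(w)|\le C|B|e^{-b(w-s)}.$$

By Lemma 2(c), the bracket is at most $\frac r2|x|^2-\frac c2D(y)$. The choice $x=(w-s)/(r\sqrt n)$ gives

$$|K(w)|\le C|B|e^{-|w-s|^2/(2r)}.$$

Take the geometric mean of these bounds with weights $\alpha=1-r/r_1$ and $r/r_1$. Since $|s|\le C$ and $r_1<r_2$, on $\Omega_n$ we have

$$|K(w)|\le C|B|\,e^{-\alpha b(w-s)}\,e^{-|w|^2/(2r_2)}.\tag{2.9}$$

It remains to average over $s$. The function

$$j(w)=|B|^{-1}\Big(\int_B\cos(t\cdot w)\,dt\Big)^2$$

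is nonnegative, and is at least $|B|/4$ when $b(w)\le1$. It is the Fourier transform of $|B|^{-1}1_B*1_B$, which lies between $0$ and $1_{2B}$. By 2.2.B, $B$ is contained in a Euclidean ball of radius $Cn^{1/4}$. So, for large $n$, (2.3) yields

$$\tfrac14|B|\,P\big(b(w-s)\le1\big)\le Ej(w-s)\le\int e^{-|t|^2/4}dt\qquad\text{for all }w.$$

A ball of radius $m\geq1$ in the norm $b$ is covered by $(3m)^d$ unit balls. Summing over integers $m$, we get $|B|\,Ee^{-\alpha b(w-s)}\le C$. Now (2.9) and Hölder's inequality give

$$E[\,|T_n(F)|;\Omega_n]\le C\int|f(w)|e^{-|w|^2/(2r_2)}dw\le C\|F\|_p,$$

because $r_2<p$. Lemma 1 is proved.

To deduce $p$-regularity, choose bounded $F_m\to F$ in $L^p(V)$. By [5], $T_n(F_m)$ converges in distribution to $F_m$. By Lemma 1, for all $\delta,t>0$,

$$\limsup_{m}\,\limsup_{n}P\big(|T_n(F-F_m)|>t\big)\le\delta.$$

Hence $T_n(F)$ converges in distribution to $F$.

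**2.6** Let $V$ be balanced and $r=p(V)$. We show that $V$ is $r$-singular. Since $L^r\subset L^p$ for $p\le r$, this will complete the proof of Theorem 3(a).

Take $z$ from Lemma 2(b), and put $u=z\cdot\xi$ and $L=\log|1+u|$. For complex $t$ we have

$$U(tz)\le q_r(tz),\qquad\text{with equality at }t=1.\tag{2.10}$$

We first show that $EL^2<\infty$. Average (2.10) over the circle $|t-1|=\eta$, where $0<\eta\le1$. By Jensen's formula, the left side has mean $E\log\max(|1+u|,\eta|u|)$. The right side has mean $q_r(z)+C\eta^2$. Hence

$$E\log^+\frac{\eta|u|}{|1+u|}\le C\eta^2.$$

If $|1+u|\le\eta/6$, the ratio is at least 5. So $P(|1+u|\le\eta/6)\le C\eta^2$. Together with $E|u|^2<\infty$, this gives $EL^2<\infty$.

Next, $L$ is not constant. Suppose that $|1+u|=R$ almost surely. Then $R^2=1+|z|^2>1$. By (2.10), the derivatives of the two sides in real $t$ agree at $t=1$. They are

$$\operatorname{Re}E\frac u{1+u}=1-\frac{\operatorname{Re}E(1+\bar u)}{R^2}=1-R^{-2}\qquad\text{and}\qquad2q_r(z)=\log R^2.$$

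These numbers differ when $R>1$, a contradiction.

Let $F_n$ be the exponential $\varepsilon(\sqrt n\sum z_j\phi_j)$ divided by its $L^r$ norm. By (2.1),

$$\log|T_n(F_n)|=\sum_{k\le N}\log|1+z\cdot\xi_k|-nEL.$$

By the central limit theorem, this exceeds any fixed level with probability tending to $\frac12$. This contradicts (2.2).

**2.7** We prove Theorem 3(b). If $V$ is not balanced, there is a sequence of vectors $y$ along which $|E\arctan(y\cdot\xi)|/D(y)\to\infty$. The numerator is at most $|y|^2$, so 2.2.B forces $y\to0$. Limits in this subsection are taken along this sequence.

Put $u_k=y\cdot\xi_k$ and $\mu=E[u_1^3;|u_1|\le1]$. Since

$$\arctan t=t-\tfrac13t^31_{|t|\le1}+O(\omega(t)),$$

we have $|\mu|/D(y)\to\infty$. Changing the sign of $y$, we may assume $\mu>0$. By dominated convergence, $\mu=o(|y|^2)$. Fix $\alpha>0$ and take $n=\lceil3\alpha/\mu\rceil$. Then

$$n\mu\to3\alpha,\qquad nD(y)\to0,\qquad n|y|^2\to\infty.$$

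The second relation shows that $nE[u_1^2;|u_1|>1]\to0$ and $nE[u_1^4;|u_1|\le1]\to0$. Truncation at 1 and Chebyshev's inequality give, in probability,

$$\sum_{k\le N}u_k^4\to0,\qquad\sum_{k\le N}u_k^3\to3\alpha,\qquad\sum_{k\le N}u_k^2-n|y|^2\to0.$$

Put $\Gamma=\sqrt n\,y\cdot G$ and $\Theta=y\cdot S$. By (2.1) and Taylor's formula, for each integer $j$,

$$T_n(e^{ij\Gamma})=e^{-j^2n|y|^2/2}\prod_{k\le N}(1+iju_k)=\exp\big(ij\Theta-i\alpha j^3+o_P(1)\big).$$

The variable $\Gamma$ is asymptotically uniform modulo $2\pi$. By (2.3), so is $\Theta$.

Let $\theta$ be uniform on the circle, and put

$$f_\alpha(\theta)=m^{-1/2}\sum_{j=1}^me^{ij\theta-i\alpha j^3}.$$

We have shown that $T_n(f_0(\Gamma))$ converges in distribution to $f_\alpha(\theta)$, and that $\|f_0(\Gamma)\|_p\to\|f_0\|_p$.

As $m\to\infty$, $f_0\to0$ in measure while $\|f_0\|_2=1$. Hence $\|f_0\|_p\to0$ for $p<2$. Assuming (2.2), fix $m$ with $C_0\|f_0\|_p<\frac12$.

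In positive integers, the equations $j_1+j_2=j_3+j_4$ and $j_1^3+j_2^3=j_3^3+j_4^3$ force $\{j_1,j_2\}=\{j_3,j_4\}$. So the mean of $\|f_\alpha\|_4^4$ over $0<\alpha\le2\pi$ equals $2-1/m$. Choose $\alpha$ with $\|f_\alpha\|_4^4\le2$. Since $\|f_\alpha\|_2=1$, the Paley–Zygmund inequality gives

$$P\big(|f_\alpha(\theta)|>\tfrac12\big)\ge\tfrac9{32}>\tfrac14.$$

This contradicts (2.2) and completes the proof of Theorem 3.

**2.8** In subsection 0.2 of the Appendix we show that, with $\kappa=p_*-1$,

$$\log|1-u^2|\le\kappa(\operatorname{Re}u)^2+(\operatorname{Im}u)^2,\qquad u\in\mathbb C.\tag{2.11}$$

Equality holds at $u=t_*=(1+1/\kappa)^{1/2}$.

Suppose that $\xi$ and $-\xi$ have the same distribution. Then $V$ is balanced and

$$2U(z)=E\log|1-(z\cdot\xi)^2|\le\kappa|x|^2+|y|^2.$$

Thus $p(V)\le p_*$, with equality if $V$ contains a fair sign. Theorem 3 now gives Theorem 1 for a fair coin, and Theorem 2 for finite-dimensional $L^2(\nu)$.

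If $\nu$ is neither degenerate nor a fair coin, there is a set $A$ with $a=\nu(A)\notin\{0,\frac12,1\}$. The function $1_A-a$ has third moment $a(1-a)(1-2a)\neq0$. By 1.4.A and Theorem 3(b), it spans a $p$-singular subspace. This proves Theorem 1.

**2.9** It remains to show that $V_\pm$ is $p$-singular for every $1<p<2$ when $L^2(\nu)$ is infinite-dimensional. In this case there are disjoint sets $A_1,A_2,\dots$ with $\nu_l=\nu(A_l)>0$ and $\sum\nu_l\le\frac12$.

For $\tau>0$ and real $\zeta$, let $R_\zeta$ act on trigonometric polynomials by

$$R_\zeta e^{ij\theta}=\exp\big(\tfrac12\tau\zeta j^2-\tfrac14\tau^2j^4\big)e^{ij\theta}.$$

Norms on tori refer to normalized Haar measure. In subsection 0.3 of the Appendix we find $\tau$ and a positive trigonometric polynomial $f$ such that

$$\|f\|_p=1,\qquad c_1:=E\log\|R_\zeta f\|_p>0\quad\text{for standard normal }\zeta.\tag{2.12}$$

For $\zeta\in\mathbb R^d$, write $R_\zeta=R_{\zeta_1}\otimes\dots\otimes R_{\zeta_d}$.

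Fix $d$. For $l\le d$, let $N^{(l)}$ be the number of observations in $A_l$ and $S^{(l)}$ the sum of their signs. Put $t_l=\tau^{1/2}(n\nu_l)^{-1/4}$ and $\Gamma_l=t_l\sqrt n\,I_1(\beta1_{A_l})$. By (2.1), for $j\in\mathbb Z^d$,

$$T_n(e^{ij\cdot\Gamma})=\prod_{l\le d}e^{-j_l^2t_l^2n\nu_l/2}\,(1+j_l^2t_l^2)^{N^{(l)}/2}\,e^{iS^{(l)}\arctan(j_lt_l)}.\tag{2.13}$$

The vector $((N^{(l)}-n\nu_l)/\sqrt{n\nu_l})_{l\le d}$ converges in distribution to a centered normal vector $\zeta$. Its covariance is $\delta_{lm}$ in the Poisson case and $\delta_{lm}-\sqrt{\nu_l\nu_m}$ in the other. In both cases its density is at most $\sqrt2$ times the standard normal density.

Given the counts, the vector $(t_lS^{(l)})$ has Fourier coefficients $\prod\cos(j_lt_l)^{N^{(l)}}$. These tend to zero in probability for $j\ne0$. So this vector converges modulo $2\pi$, jointly with the normalized counts, to a uniform point $\theta\in\mathbb T^d$ independent of $\zeta$. Also $t_l^3S^{(l)}\to0$ in probability.

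Expanding (2.13), we see that for every trigonometric polynomial $H$ on $\mathbb T^d$, $T_n(H(\Gamma))$ converges in distribution to $R_\zeta H(\theta)$. Moreover, $\|H(\Gamma)\|_p\to\|H\|_p$. Thus (2.2) would imply

$$P\big(|R_\zeta H(\theta)|>2C_0\|H\|_p\big)\le\tfrac14\qquad\text{for all }d\text{ and }H.\tag{2.14}$$

We disprove (2.14). Consider the probability measure on $\mathbb R\times\mathbb T$ under which $\zeta$ is standard normal and, given $\zeta$, the point $\theta$ has density $|R_\zeta f|^p/\|R_\zeta f\|_p^p$. Let $a$ be the mean of $\log|R_\zeta f(\theta)|$ under this measure. It is finite, since

$$\textstyle\int f\le\|R_\zeta f\|_p\le\|R_\zeta f\|_\infty\le Ce^{C|\zeta|}.\tag{2.15}$$

Put $\eta=c_1/4$ and $g_\zeta=R_\zeta f^{\otimes d}$, and let

$$W_\zeta=\{\theta\in\mathbb T^d:\ e^{d(a-\eta)}\le|g_\zeta(\theta)|\le e^{d(a+\eta)}\}.$$

Apply the law of large numbers to the $d$th power of the above measure. Except for a set of $\zeta$ of standard normal probability $o(1)$ as $d\to\infty$, we get

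$$\|g_\zeta\|_p\ge e^{d(c_1-\eta)},\qquad\int_{W_\zeta}|g_\zeta|^p\ge\tfrac12\|g_\zeta\|_p^p.$$

The exceptional set also has probability $o(1)$ under the law of $\zeta$ in (2.14). Off this set, $W_\zeta$ has Haar measure at least $1/m$, where $m=2e^{pd(a-c_1+2\eta)}$. In particular, $m\ge1$ for large $d$.

Let $J=\lceil m\rceil\le2m$. Take independent uniform points $\theta_k$ and fair signs $e_k$, independent of $(\zeta,\theta)$, and put

$$H=\sum_{k\le J}e_kf^{\otimes d}(\,\cdot+\theta_k).$$

Since $p<2$, we have $E\|H\|_p^p\le J$. So, with probability at least $\frac{19}{20}$,

$$\|H\|_p\le80\,e^{d(a-c_1+2\eta)}.$$

With probability at least $1-e^{-1}-o(1)$, some $\theta+\theta_k$ lies in $W_\zeta$. In that case, by symmetry of $e_k$,

$$|R_\zeta H(\theta)|=\Big|\sum_ke_kg_\zeta(\theta+\theta_k)\Big|\ge e^{d(a-\eta)}$$

with conditional probability at least $\frac12$. Therefore

$$P\Big(|R_\zeta H(\theta)|>\tfrac1{81}e^{dc_1/4}\|H\|_p\Big)\ge\tfrac12(1-e^{-1})-\tfrac1{20}-o(1).$$

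For large $d$ the right side exceeds $\frac14$. By Fubini's theorem, some nonrandom $H$ violates (2.14). Theorem 2 is proved.

## APPENDIX

**0.1** Suppose that $\nu(\phi)=0$ and $\nu(|\phi|^3)<\infty$. By dominated convergence, as $t\to0$,

$$\nu(\arctan t\phi)=-\tfrac13t^3\nu(\phi^3)+o(t^3),\qquad\nu(\omega(t\phi))=o(t^3).$$

This gives the first part of 1.4.A. For the second part, $|\arctan t-t+t^3/3|\le Ct^4$ yields $|E\arctan(y\cdot\xi)|\le C|y|^4$. By 2.2.B, this is at most $CD(y)$ for $|y|\le1$. For $|y|\ge1$, condition (1.2) is automatic.

Under the assumption of 1.4.B, Karamata's theorem gives, for small $t>0$,

$$t^3\nu\big(|\phi|^31_{|t\phi|\le1}\big)\le C\nu(|t\phi|>1)\le C\nu(\omega(t\phi)).$$

Condition (1.2) follows from the expansion of $\arctan$ used in 2.7.

**0.2** Put $w=u^2$. The right side of (2.11) equals

$$\tfrac12(1+\kappa)|w|-\tfrac12(1-\kappa)\operatorname{Re}w.$$

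On a circle $|1-w|=R$ we have $2\operatorname{Re}w=1+|w|^2-R^2$. So on this circle the right side is a concave function of $|w|$, and it is smallest at a real $w$.

For $w\le0$, (2.11) reads $\log(1+|w|)\le|w|$. For $0<w\le1$ it is trivial. For $w>1$, the function $\log(w-1)-\kappa w$ is largest at $w=1+1/\kappa$. There it equals $-\log\kappa-1-\kappa=0$.

**0.3** We prove (2.12). Let $f$ be a positive trigonometric polynomial with $\int f^p=1$. As $\tau\to0$, uniformly for $|\zeta|\le\tau^{-1/2}$,

$$R_\zeta f=f-\tfrac12\tau\zeta f''+\tfrac18\tau^2(\zeta^2-2)f''''+O\big(\tau^3(1+|\zeta|^3)\big).$$

By (2.15), which holds uniformly for $\tau\le1$, the remaining values of $\zeta$ contribute $o(\tau^2)$ to $c_1$. Expanding the $p$th power and the logarithm, we get

$$c_1=\frac{\tau^2}8\Big[(p-1)\int f^{p-2}f''^2-\int f^{p-1}f''''-p\Big(\int f^{p-1}f''\Big)^2\Big]+o(\tau^2).$$

Integration by parts turns this into

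$$c_1=\frac{(p-1)\tau^2}{24}\Big[(2-p)(3-p)\int f^{p-4}f'^4-3p(p-1)\Big(\int f^{p-2}f'^2\Big)^2\Big]+o(\tau^2).$$

By the Schwarz inequality,

$$\Big(\int f^{p-2}f'^2\Big)^2\le\int f^{p-4}f'^4\cdot\int_{\{f'\ne0\}}f^p.$$

So the last bracket is positive for a normalized, smooth, nonconstant $f$ with $0<\max f\le2\min f$ and with $f'$ supported on a sufficiently short arc. It remains positive when $f$ is replaced by a normalized trigonometric polynomial close to it in $C^1$. A small $\tau$ then gives (2.12).

**0.4** The functional $F$ of 1.5 is the average of $\varepsilon(t\beta)$ over a centered normal $t$ with variance $v$. Hence

$$M_n=\Big(\frac n{2\pi v}\Big)^{1/2}\int\prod_{k\le n}(1+t\beta_k)\,e^{-nt^2/(2v)}\,dt.$$

Let $v\ge1/\kappa$, let $n$ be even, and put $S=\sum_{k\le n}\beta_k$. For $|t|\le1$ the product lies in $[0,e^{tS}]$. This range contributes at most $e^{vS^2/(2n)}$, which is tight.

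For $|t|>1$ the product has a constant sign, and its modulus is

$$(t^2-1)^{n/2}\Big|\frac{1+t}{1-t}\Big|^{S/2}.$$

By 0.2, the function $\log(t^2-1)-\kappa t^2$ has maximum zero at $\pm t_*$. Therefore the interval of length $n^{-1/2}$ centered at $t_*\operatorname{sign}S$ contributes at least $ce^{c|S|}$ in absolute value when $S\neq0$. Thus $|M_n|\to\infty$ in probability along even $n$, which completes the proof of 1.5.A.
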